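\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,url}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\W}{\bv{W}}
\newcommand{\X}{\bv{X}}
\newcommand{\Y}{\bv{Y}}
\newcommand{\Z}{\bv{Z}}
\newcommand{\Wp}{\widehat{\bv{W}}}
\newcommand{\Xp}{\widehat{\bv{X}}}
\newcommand{\Zt}{\widetilde{\bv{Z}}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{A Layered Erasure Interference Channel\\ Whose Capacity Region Is Not a Polygon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Zhu gave a polygonal outer bound for the two-user layered erasure interference channel without
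channel state information at the transmitters, and conjectured that it is tight when no layer has
moderate interference. We construct a channel with no such layer whose capacity region is not a
polygon, and is not even semialgebraic. The conjecture is therefore false, and no finite set of
additional linear or polynomial constraints can repair it. Near one point, the boundary of the
region is determined to all orders. Linear codes do not achieve this capacity region. For each
$k=2^r\ge 8$, we also find an extreme point of the capacity region of a related channel exactly, in
terms of the size of the largest binary single-error-correcting code of length $k$.
\end{abstract}

\section{Introduction}

The layered erasure model is the fading version of the linear deterministic model. Without channel
state information at the transmitters, its capacity region is known for the two-user broadcast
channel~\cite{TseYates} and the one-sided interference channel~\cite{ZhuGuo}. For two-sided
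interference, it is known when the links do not fade~\cite{ElGamalCosta,BreslerTse}, and for the
symmetric one-layer channel under weak or strong interference~\cite{Vahid}. Zhu~\cite{Zhu} proved
an outer bound for any number of layers and showed that it is tight when all layers are weak or all
are strong. All of these regions are polygons, and so is Zhu's bound. Conjecture~1 of~\cite{Zhu}
asserts that the bound remains tight for every mixture of weak and strong layers.

We show that no bound of this form can be tight for all such mixtures. In our example, the boundary
of the capacity region follows one of Zhu's constraints along a segment and then bends away from
it. Just past the end of the segment, it agrees to all orders with an explicit transcendental curve.
The curve comes from the nonlinear single-error-correcting code with 20 words of length 8, and
linear codes cannot reach the end of the segment. The gaps are numerically small, and our instance
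has 4752 layers. The purpose of the example is to limit the form that a general capacity theorem
for this model can take.

The closest results known to us concern network coding. There, linear codes can be
insufficient~\cite{DFZ}, even for two unicast sessions~\cite{Kamath}, and capacity regions need
not be polyhedral~\cite{ChanGrant}. The latter fact rests on Mat\'u\v{s}'s theorem that the entropy
region is not polyhedral~\cite{Matus}; see~\cite{Semialg} for non-semialgebraicity of that region.
The network examples use specially designed multi-hop graphs. Here there is one hop, the only
operations are shifts and binary addition, and the only freedom lies in four independent fading
laws.

Section~\ref{sec:model} fixes the model and notation, and Section~\ref{sec:main} states the
results. Section~\ref{sec:disc} relates them to Zhu's bound and describes the coding scheme.
Section~\ref{sec:proof} proves the converses, and Section~\ref{sec:end} concludes.

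\section{Model and Notations}\label{sec:model}

We use the model of~\cite{Zhu}. The inputs of users 1 and 2 are $\W,\X\in\F^q$, and their entries
are called layers. We write $X_l$ for the $l$-th entry of $\X$ and $\X^l$ for the first $l$ entries.
Vectors of different lengths are added with their last entries aligned. Receivers 1 and 2 observe
\begin{equation}
 \Y=\W^{N_{11}}\oplus\X^{N_{21}},\qquad \Z=\W^{N_{12}}\oplus\X^{N_{22}}.
\end{equation}
The four fading levels take values in $\{0,\dots,q\}$, are mutually independent, and are i.i.d.\
over time. Each receiver knows its two incoming levels. The transmitters know only the laws. The
capacity region $\cC$ is defined by vanishing average error probability. A code is \emph{linear} if
the messages are uniform binary strings and both encoders are affine over $\F$. Its block length
and decoders are unrestricted.

Indices outside parentheses refer to time, as in $(\X^l)_i$, $(\X^l)^n$ and $(\X^l)_{i+1}^n$.
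Logarithms have base 2. Entropies $\HH$ and mutual informations $\II$ are always conditioned on the
fading levels, which we omit from the notation. Thus
\begin{equation}\label{eq:layers}
 \HH(\X^N)=\sum_{l=1}^q\PP(N\ge l)\,\HH(X_l|\X^{l-1}).
\end{equation}
Layer $l$ of user 1 is \emph{strong} if $\PP(N_{12}\ge l)\ge\PP(N_{11}\ge l)$, \emph{weak} if
$\PP(N_{11}-N_{21}\ge l)\ge\PP(N_{12}\ge l)$, and \emph{moderate} if it is neither. For user 2,
exchange the indices. The hypothesis of Zhu's conjecture is that neither user has a moderate layer.

A pair $(\cA,\cB)$ of subsets of $\F^u$ is \emph{uniquely decodable} if the $|\cA||\cB|$ sums
$\bv a\oplus\bv b$, with $\bv a\in\cA$ and $\bv b\in\cB$, are distinct. Let $A(k,3)$ be the largest
size of a binary code of length $k$ and minimum distance at least 3. For $k=2^r$, the shortened
Hamming code and the sphere-packing bound give
\begin{equation}\label{eq:rho}
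 1\le\rho\le\frac{2k}{k+1},\qquad\text{where }\rho:=\frac{A(k,3)}{2^{k-r-1}}.
\end{equation}
We use the theorem of Best \emph{et al.}~\cite{Best} that $A(8,3)=20$. So $\rho=5/4$ for $k=8$.

\section{Main Results}\label{sec:main}

We first define the channels. They depend on integers $r$ and $s$, chosen in one of two ways:
\[
 \text{Case I: } r=3,\ s=4;\qquad\qquad \text{Case II: } r\ge3,\ s=2^r.
\]
Put $k=2^r$, $m=k+1$, $u=rm+1$ and $z_0=s-r-1$. For an integer $t\ge u$, let
\begin{equation}
 t_j=t+ju\quad(0\le j\le m),\qquad d_1=t_m+u-s,\qquad d_2=d_1+mu,\qquad q=d_2-u+t_m.
\end{equation}
The fading laws are given in Table~\ref{tab:laws}. With $S_1=\E\max(N_{11},N_{21})$ and
$S_2=\E\max(N_{12},N_{22})$, the rational number $\sigma$ in the table is fixed by the linear
equation
\begin{equation}\label{eq:tune}
 4(S_2-S_1)=ku/2-r.
\end{equation}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
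\begin{tabular}{|c|c|c|c|c|c|c|c|c|}
\hline
Level & $0$ & $u$ & $t_0$ & each of $t_1,\dots,t_k$ & $t_m$ & $d_1$ & $d_2$ & $q$\\ \hline
$N_{11}$ & $1/2$ & & & $1/(8k)$ & $3/8$ & & & \\ \hline
$N_{12}$ & $1/2$ & & $1/4$ & $1/(8k)$ & $1/16$ & & & $1/16$\\ \hline
$N_{21}$ & $3/4$ & & & & & $1/8$ & & $1/8$\\ \hline
$N_{22}$ & $1/2$ & $1/4$ & & & & & $1/4-\sigma$ & $\sigma$\\ \hline
\end{tabular}
\caption{Probabilities of the fading levels. Empty entries are zero.}
\label{tab:laws}
\end{table}

We describe a rate pair by the affine coordinates
\begin{subequations}\label{eq:xy}
\begin{align}
 x&=\tfrac{64}{3}(\E N_{11}-R_1)-z_0,\\
 y&=4(R_1+R_2-S_2)-(u-1)=4(R_1+R_2-S_1)-(u-r-1)-ku/2.
\end{align}
\end{subequations}
Let $y^*(x)=\max\{y:(x,y)\in\cC\}$. Fixing $x$ fixes $R_1$, and maximizing $y$ then maximizes $R_2$.

Call $t$ \emph{admissible} if $0\le\sigma\le1/8$ and every pair with $(x,y)\in[0,1]^2$ satisfies
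$R_1,R_2\ge0$ and
\begin{equation}\label{eq:slack}
\begin{aligned}
 R_2&\le\E N_{22}-u,& R_1+R_2&\le\E N_{12}+\E N_{21},\\
 2R_1+R_2&\le S_1+\E N_{12},& R_1+2R_2&\le S_2+\E N_{21}.
\end{aligned}
\end{equation}
Appendix~\ref{app:t} shows that every sufficiently large $t$ is admissible. In Case~I one can take
$t=2000$, which gives $q=4752$ and $\sigma=883/11120$. From now on $t$ is admissible. None of these
channels has a moderate layer (Section~\ref{sec:layers}).

For $0<\theta<1$, define
\begin{equation}\label{eq:curve}
 D(\theta)=\theta\log(4\theta)+(1-\theta)\log\frac{4(1-\theta)}{3},\qquad
 x_\theta=\frac{1+D(\theta)}{2-\theta+D(\theta)},\qquad
 y_\theta=\frac{1}{2-\theta+D(\theta)}.
\end{equation}
Note that $x_{1/4}=y_{1/4}=4/7$.

\begin{theorem}\label{thm:curve}
In Case~I, $y^*(x)=x$ for $1/4\le x\le4/7$. Moreover, there is a constant $c>0$ such that, for all
$\theta>1/4$ sufficiently close to $1/4$,
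\begin{equation}\label{eq:flat}
 y_\theta\le y^*(x_\theta)\le y_\theta+2^{-c/(\theta-1/4)}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:shape}
In Case~I, the following hold.
\begin{enumerate}
\item The region $\cC$ is not semialgebraic. In particular it is not a polygon, and Conjecture~1
of~\cite{Zhu} is false.
\item There is a constant $c>0$ such that, for all large $M$, every outer bound on $\cC$ defined by
$M$ linear inequalities in $(R_1,R_2)$ contains a point at distance at least $c/(M\log M)^2$ from
$\cC$.
\end{enumerate}
\end{corollary}

\begin{theorem}\label{thm:code}
In Case~II, the line $y=x$ supports $\cC$ along an edge, and the largest value of $x$ on this edge
is
\begin{equation}\label{eq:end}
 \frac{1}{2-\log\rho}=\frac{1}{k-r+1-\log A(k,3)}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:linear}
In both cases, every rate pair achievable by linear codes satisfies
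\begin{equation}\label{eq:linear}
 (8k+1)\,y\le(8k-1)\,x+1.
\end{equation}
\end{theorem}

\begin{remark}
A set is semialgebraic if it is a finite Boolean combination of sets defined by real polynomial
inequalities. Projections of such sets are again semialgebraic. So in Case~I, no finite linear or
semidefinite program describes $\cC$, even with auxiliary variables. This includes every linear
programming bound built from finitely many Shannon or non-Shannon linear information inequalities.
The second part of Corollary~\ref{cor:shape} is sharp up to the logarithm, because every planar
convex body has an outer approximation with $M$ sides and error $O(M^{-2})$~\cite{Dudley}.
\end{remark}

\begin{remark}
On the line $y=x$, inequality~\eqref{eq:linear} reads $x\le1/2$, whereas general codes reach $4/7$
in Case~I. At $x=4/7$, linear codes have $y\le37/65$, so they lose at least $1/1820$ bit in $R_2$.
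\end{remark}

\begin{remark}
For $r=3$, the extreme point in Theorem~\ref{thm:code} has the transcendental coordinate
$1/(6-\log20)$, although all fading probabilities are rational. For $r=4$, evaluating it is
equivalent to finding $A(16,3)$. This is an open problem, for which the table~\cite{Brouwer} lists
$3072\le A(16,3)\le3276$.
\end{remark}

\begin{remark}
The idea of the construction is as follows. Call layers $t_{j-1}+1,\dots,t_j$ of $\W$ its $j$-th
\emph{block}, $1\le j\le m$. At receiver 2, $\X^u$ may land on any block. To avoid collisions, the
private part of each block must form a uniquely decodable pair with the private part of $\X^u$.
Another fading state limits the total private entropy of the blocks to $u=rm+1$ bits. With $k$
values per block, user 1 is one bit below this limit. A linear code gains that bit by doubling one
block alphabet, which halves the alphabet of user 2. A nonlinear code can instead use $k+1$ values
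in many blocks. This leaves user 2 a single-error-correcting code, which is larger than the halved
alphabet by the factor $\rho$.
\end{remark}

\section{More Discussion: Consequences and Coding Scheme}\label{sec:disc}

\subsection{The Layers and Zhu's Bound}\label{sec:layers}

Table~\ref{tab:tails} lists the probability that each layer passes through the direct link and the
cross link of its user. Each cross link is zero with probability at least $1/2$. Hence a layer is
weak whenever its direct probability is at least twice its cross probability. It follows that no
layer is moderate.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c||c|c|c|c|}
\hline
 & \multicolumn{3}{c||}{User 1} & \multicolumn{4}{c|}{User 2}\\ \hline
Layers & $(0,t_0]$ & $(t_0,t_m]$ & $(t_m,q]$ & $(0,u]$ & $(u,d_1]$ & $(d_1,d_2]$ & $(d_2,q]$\\ \hline
Direct & $1/2$ & $p_l\in[3/8,1/2]$ & $0$ & $1/2$ & $1/4$ & $1/4$ & $\sigma$\\ \hline
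Cross & $1/2$ & $p_l-1/4$ & $1/16$ & $1/4$ & $1/4$ & $1/8$ & $1/8$\\ \hline
Type & strong & weak & strong & weak & strong & weak & strong\\ \hline
\end{tabular}
\caption{Classification of the layers.}
\label{tab:tails}
\end{table}

Let $\alpha(l)=\PP(N_{21}-N_{11}<l\le N_{21})$. Since $d_1-t_m=u-s$ and $q-t_m=d_2-u$,
\begin{equation}\label{eq:alpha}
 \alpha(l)=\begin{cases}0,& l\in(0,u-s]\cup(d_1,d_2-u],\\
 3/64,& l\in(u-s,u]\cup(d_2-u,d_2].\end{cases}
\end{equation}
The constraint $\mathsf B_{1a}(\omega)$ of~\cite{Zhu} can be written as
\[
 R_1+\omega R_2\le(1-\omega)\E N_{11}+\omega S_1
 +\sum_{l=1}^q\big[\omega\big(\PP(N_{22}\ge l)-\PP(N_{21}\ge l)\big)-(1-\omega)\alpha(l)\big]^+ .
\]
At $\omega=3/19$ the sum equals $\omega[(u-s)/4+ku/8]$, and the constraint is exactly $y\le x$.
Theorems~\ref{thm:curve} and~\ref{thm:code} thus locate the point where this constraint stops being
tight.

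\subsection{Polygonal and Algebraic Bounds}

We derive Corollary~\ref{cor:shape} from Theorem~\ref{thm:curve}.

\begin{IEEEproof}[Proof of part 1]
Suppose that $\cC$ is semialgebraic. Then so is the function $y^*$, and some nonzero real polynomial
$\Pi$ vanishes on its graph. The function $\Pi(x_\theta,y_\theta)$ is analytic on $(0,1)$.
By~\eqref{eq:flat} it vanishes to all orders at $\theta=1/4$, so it is identically zero. The
rational map $(\theta,D)\mapsto(x,y)$ in~\eqref{eq:curve} has the rational inverse $D=x/y-1$,
$\theta=2+D-1/y$. Clearing denominators therefore gives a nonzero polynomial relation between
$\theta$ and $D(\theta)$. Then $D$ is an algebraic function, and so is its derivative
$\log\frac{3\theta}{1-\theta}$, which is false. Zhu's outer bound is a
polygon~\cite[Remark~1]{Zhu}, so it differs from $\cC$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
At $\theta=1/4$ we have $dx_\theta/d\theta=16/49$. So near $4/7$ there is an analytic function $f$
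with $f(x_\theta)=y_\theta$. From $x_\theta-y_\theta=y_\theta D(\theta)$,
\[
 f(x)=x-\frac{343}{24\ln2}\,(x-4/7)^2+O\big(|x-4/7|^3\big).
\]
On an interval to the right of $4/7$ we therefore have $f''\le-8$ and
$f\le y^*\le f+2^{-c'/(x-4/7)}$, for some $c'>0$. Let $\eta=c'/(3M\log M)$, and consider the $M+1$
points
\[
 \big(4/7+i\eta,\ f(4/7+i\eta)+\eta^2\big),\qquad 0\le i\le M.
\]
The midpoint of any two of them lies on or below the graph of $f$, and hence in $\cC$. So a
half-plane that contains $\cC$ excludes at most one of the points, and some point satisfies all $M$
inequalities. This point lies at least $\eta^2-M^{-3}\ge\eta^2/2$ above the graph of $y^*$. Since
the concave function $y^*$ is Lipschitz near $4/7$, its distance from $\cC$ is at least a constant
times $\eta^2$.
\end{IEEEproof}

\subsection{Achievable Rates}

For a pair of random vectors $(\W,\X)$, define
\begin{equation}\label{eq:wze}
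 w=\HH(\W^{t_m}|\W^{t_0})-(u-1),\qquad z=\HH(\X^u|\X^{u-s})-z_0,\qquad e=u-s-\HH(\X^{u-s}).
\end{equation}
Then $e\ge0$ and $\HH(\X^u)=u-r-1+z-e$.

\begin{proposition}\label{pro:ach}
In Case~I let $(z_1,e_1)=(\theta,D(\theta))$, for any $0<\theta<1$. In Case~II let
$(z_1,e_1)=(\log\rho,0)$. For each $\tau\in[0,1]$, the region $\cC$ contains every
$(x,y)\in[0,1]^2$ with
\begin{equation}\label{eq:ach}
 x\ge1-\tau+\tau z_1,\qquad y\le1-\tau+\tau(z_1-e_1),\qquad y\le\tau.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We use Han--Kobayashi coding with independent private signals $\Wp$ and $\Xp$.

\emph{Private signals.} The vector $\Xp^u$ takes values in a set $\cB\subset\F^u$. The $ku$ layers
of $\Xp$ in $(d_1,d_2-u]$ are independent uniform bits, and its other layers are zero.

The signal $\Wp$ is zero outside its $m$ blocks. To define the blocks, take sets
$\cA_j,\cB_j\subset\F^u$ such that $(\cA_j,\cB_j)$ and $(\cA_j,\cB)$ are uniquely decodable. Take
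also a set $\mathcal T\subset\cA_1\times\dots\times\cA_m$ whose prefixes of length $j-1$ admit an
injection $\phi_j$ into $\cB_j$, for each $j$. Draw $(\bv a_1,\dots,\bv a_m)$ uniformly from
$\mathcal T$, and let block $j$ be $\phi_j(\bv a_1,\dots,\bv a_{j-1})\oplus\bv a_j$. Then
$\HH(\Wp)=\log|\mathcal T|$, and:
\begin{itemize}
\item[(P1)] block $j$ determines $\bv a_1,\dots,\bv a_j$, and hence all earlier blocks;
\item[(P2)] $\Wp^{t_j}\oplus\Xp^u$ determines both summands, since the earlier blocks give the value
of $\phi_j$ and $(\cA_j,\cB)$ is uniquely decodable.
\end{itemize}
A time-sharing variable $Q$ selects one of two modes.

\emph{Mode 0, with probability $1-\tau$.} Let every $\cA_j$ be spanned by the last $r$ unit vectors,
and let $\cB=\cB_j$ be spanned by the first $u-r$. Let $\mathcal T$ be the whole product, of size
$k^m=2^{u-1}$, and let $\Xp^u$ be uniform on $\cB$. The private signals have $(w,z,e)=(0,1,0)$.

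\emph{Mode 1, with probability $\tau$.} Write $\F^u=\F^{u-k}\times\F^k$, and let
$\mathcal K\subset\F^k$ be a code of distance at least 3 and size $A(k,3)$. For $j\le k$, let
$\cA_j$ consist of zero and the last $k$ unit vectors, and let
$\cB_j=\cB=\F^{u-k}\times\mathcal K$. Let $\cA_m$ be $\cA_1$ without the last unit vector. Let
$\cB_m$ be the product of $\F^{u-k}$, the Hamming code of length $k-1$, and $\F$. Then
\[
 |\cB|\ge2^{u-r-1}=k^k\ge(k+1)^{k-1},\qquad |\cB_m|=2k^k\le(k+1)^k.
\]
Choose $2k^k$ strings from $\cA_1\times\dots\times\cA_k$, and form $\mathcal T$ by extending each
with every element of $\cA_m$. The injections $\phi_j$ exist, and $|\mathcal T|=2^u$, so $w=1$.

In Case~II let $\Xp^u$ be uniform on $\cB$. Then $(z,e)=(\log\rho,0)$. In Case~I use the code of
Appendix~\ref{app:code}, and apply the linear change of coordinates given there to all of the sets.
This preserves unique decodability. Afterwards, one quarter of the prefixes in $\F^{u-4}$ have two
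extensions in $\cB$, and the others have one. Choose a uniform prefix of the first kind with
probability $\theta$, and one of the second kind otherwise. Then choose a uniform extension. This
gives $(z,e)=(\theta,D(\theta))$.

\emph{Absence of collisions.} In both modes, $\Wp^a\oplus\Xp^b$ determines both summands for every
pair of levels $(a,b)$ that occurs at either receiver. This is trivial if $a\in\{0,t_0\}$ or $b=0$.
The remaining pairs, with $1\le j\le m$, are as follows.
\begin{itemize}
\item For $(t_j,d_1)$ and $(t_j,q)$, the first summand is confined to the last $mu$ positions,
where the second is zero.
\item For $(q,u)$ and $(q,q)$, the summands again occupy disjoint positions.
\item For $(t_j,u)$, apply (P2).
\item For $(t_j,d_2)$, the last $u$ positions show block $j$. Apply (P1).
\item For $(q,d_2)$, the first $t_m$ positions show $\Wp^{t_m}\oplus\Xp^u$. Apply (P2).
\end{itemize}

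\emph{Rates.} Send $\W=\bv U_1\oplus\Wp$ and $\X=\bv U_2\oplus\Xp$, where $\bv U_1,\bv U_2$ are
uniform on $\F^q$ and independent of each other and of everything else. With all terms conditioned
on $Q$, put
\[
 \mathsf a_1=\II(\W;\Y|\bv U_1,\bv U_2),\quad \mathsf b_1=\II(\W;\Y|\bv U_2),\quad
 \mathsf f_1=\II(\W,\bv U_2;\Y|\bv U_1),\quad \mathsf g_1=\II(\W,\bv U_2;\Y),
\]
and define the terms for user 2 symmetrically. The Han--Kobayashi theorem~\cite{HK}, in the form
of~\cite{CMGE}, states that a nonnegative pair lies in $\cC$ if
\begin{align*}
 &R_1\le\mathsf b_1,\qquad R_1+R_2\le\mathsf g_1+\mathsf a_2,\qquad
  R_1+R_2\le\mathsf g_2+\mathsf a_1,\\
 &R_2\le\mathsf b_2,\qquad R_1+R_2\le\mathsf f_1+\mathsf f_2,\qquad
 2R_1+R_2\le\mathsf g_1+\mathsf a_1+\mathsf f_2,\qquad
 R_1+2R_2\le\mathsf g_2+\mathsf a_2+\mathsf f_1.
\end{align*}
Let $h_1(N)=\HH(\Wp^N|Q)$ and $h_2(N)=\HH(\Xp^N|Q)$. The absence of collisions gives
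$\mathsf a_1=h_1(N_{11})$. Uniformity of $\bv U_1$ and $\bv U_2$ gives
\begin{align*}
 \mathsf b_1&=\E N_{11}+h_2((N_{21}-N_{11})^+)-h_2(N_{21}),\\
 \mathsf f_1&=\E N_{21}+h_1((N_{11}-N_{21})^+)-h_2(N_{21}),\qquad\quad
 \mathsf g_1=S_1-h_2(N_{21}).
\end{align*}
The same formulas hold with the users exchanged. Let bars denote averages over $Q$.
By~\eqref{eq:layers}, \eqref{eq:alpha} and Table~\ref{tab:tails},
\begin{align*}
 \mathsf b_1&=\E N_{11}-\tfrac3{64}(\bar z+z_0),\\
 \mathsf g_1+\mathsf a_2&=S_1+\tfrac14(u-r-1+\bar z-\bar e)+\tfrac18ku,\\
 \mathsf g_2+\mathsf a_1&=S_2+\tfrac14(u-1+\bar w).
\end{align*}
So the first three constraints are those of~\eqref{eq:ach}. The private signals have entropy only
on weak layers. Hence $h_1(N_{11})\ge h_1((N_{11}-N_{21})^+)\ge h_1(N_{12})$, and likewise for
user 2. Also $h_1(N_{12})\le u$. The last four constraints therefore follow from~\eqref{eq:slack}.
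\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:curve}--\ref{thm:linear}}\label{sec:proof}

\subsection{Preliminary Lemmas}

The first lemma is the familiar concavity of entropy under erasures; compare the entropy leakage
lemma of~\cite{Vahid}. For $0\le v\le5/16$, let $N(v)$ have the law of $N_{12}$, except that $t_m$
has probability $v$ and $t_0$ has probability $5/16-v$.

\begin{lemma}\label{lm:concave}
For any input sequence, $\varphi(v)=\HH((\W^{N(v)})^n)$ is concave in $v$.
\end{lemma}
\begin{IEEEproof}
Allow a separate parameter $v_i$ at each time. The entropy is affine in $v_i$. Its slope is the
entropy of $(\W^{t_m})_i$ given $(\W^{t_0})_i$ and the outputs at all other times. Raising the other
parameters reveals more and cannot increase this slope. The derivative $\varphi'(v)$ is the sum of
the $n$ slopes at $v_1=\dots=v_n=v$.
\end{IEEEproof}

The next lemma is an averaging argument of Bassalygo--Elias type. Put $B_{\max}=2^{u-k}A(k,3)$.

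\begin{lemma}\label{lm:pack}
If $(\cA,\cB)$ is uniquely decodable in $\F^u$ and $|\cA|=k+1$, then $|\cB|\le B_{\max}$.
\end{lemma}
\begin{IEEEproof}
Write $\cA=\{\bv a_0,\dots,\bv a_k\}$. Let $\phi:\F^k\to\F^u$ be the linear map that sends the
$i$-th unit vector to $\bv a_i\oplus\bv a_0$. It sends every vector of weight 1 or 2 to the sum of
two distinct elements of $\cA$, and no such sum is a sum of two elements of $\cB$. So for every
$\bv v\in\F^u$, the code $\{\bv c:\bv v\oplus\phi(\bv c)\in\cB\}$ has distance at least 3. Its
average size over $\bv v$ is $2^{k-u}|\cB|$.
\end{IEEEproof}

We need a quantitative version that does not assume independence.

\begin{lemma}\label{lm:stable}
Let $(V,\bv A,\bv B)$ be jointly distributed, with $V$ finite and $\bv A,\bv B\in\F^u$. Let $\mu$ be
the probability that $\bv A$ is not among its $k$ most likely values given $V$. Let $\nu$ be the
probability that $\bv B$ is not among its $B_{\max}$ most likely values. Then
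\[
 \HH(\bv A|V)+\HH(\bv B)-\HH(\bv A\oplus\bv B|V)\ge4^{-u-1}\mu\nu.
\]
\end{lemma}
\begin{IEEEproof}
For each value $v$ of $V$, let $p$ be the conditional law of $(\bv A,\bv B)$, and let
$p'(\bv a,\bv b)=\PP(\bv A=\bv a|V=v)\,\PP(\bv B=\bv b)$. The left side equals
$\II(V,\bv A;\bv B)+\HH(\bv A|\bv A\oplus\bv B,V)$. This is the average over $v$ of
\begin{equation}\label{eq:two}
 \mathrm{KL}(p\|p')+\HH(\bv A|\bv A\oplus\bv B,V=v).
\end{equation}
Let $\mu_v$ be the conditional probability whose average is $\mu$, and put $\eta=4^{-u}\mu_v\nu$.
Given $V=v$, each of the $k+1$ most likely values of $\bv A$ has probability at least $2^{-u}\mu_v$.
Each of the $B_{\max}+1$ most likely values of $\bv B$ has unconditional probability at least
$2^{-u}\nu$. By Lemma~\ref{lm:pack}, there are two distinct pairs $(\bv a,\bv b)$ with the same sum
and with $p'\ge\eta$ at both.

If $p<\eta/4$ at one of them, then $\mathrm{KL}(p\|p')\ge\sum(\sqrt p-\sqrt{p'})^2\ge\eta/4$.
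Otherwise $p\ge\eta/4$ at both. The less likely pair then has conditional probability at most $1/2$
given the sum, so it contributes at least $\eta/4$ to the second term of~\eqref{eq:two}. Averaging
over $v$ proves the lemma.
\end{IEEEproof}

\subsection{A Single-Letter Bound}

Let $P$ be any joint law of $(\W,\X)$, not necessarily a product. Define $w,z,e$ by~\eqref{eq:wze},
put $\kappa=1/(8k)$, and let
\begin{align*}
 \Delta_j&=\HH(\W^{t_j})+\HH(\X^u)-\HH(\W^{t_j}\oplus\X^u)\ge0,\qquad
 \delta=\sum_{j=1}^m\Delta_j+(w-1)^+,\\
 \Psi(P)&=\epsilon w+\gamma z-e-\kappa\delta.
\end{align*}
Since $\HH(\W^{t_j}\oplus\X^u)\le\HH(\W^{t_{j-1}})+u$, we have
$\HH(\W^{t_j}|\W^{t_{j-1}})\le r+1+e-z+\Delta_j$. Summing over $j$ gives the first of the
inequalities
\begin{equation}\label{eq:w}
 w\le m(1+e-z)+\delta,\qquad w\le1+\delta.
\end{equation}
The second follows from the definition of $\delta$.

\begin{proposition}\label{pro:single}
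For $0\le\epsilon\le1/4$ and $0\le\gamma\le1/2$, every point of $\cC$ satisfies
\begin{equation}\label{eq:single}
 (1+\epsilon)y-(1-\gamma)x\le\max_P\Psi(P).
\end{equation}
For rates achievable by linear codes, the maximum can be restricted to laws with integer $z$.
\end{proposition}

\begin{IEEEproof}
\emph{Coupling.} The error probability of a receiver depends only on the joint law of its own two
levels. As in~\cite{ZhuGuo,Zhu}, we may therefore couple levels across receivers. Let
$(N_{21},N_{22})$ equal $(0,0)$, $(0,u)$, $(d_1,d_2)$, $(q,d_2)$ and $(q,q)$ with probabilities
$1/2$, $1/4$, $1/8$, $1/8-\sigma$ and $\sigma$. Let $N_{11}$ and $N_{12}$ be independent of this
pair and of each other. Introduce one more level $N'$, with the law of $N(1/16-\epsilon/4)$, such
that $N'>0$ only when $N_{21}=0$. This is possible because $\PP(N'>0)=1/2\le\PP(N_{21}=0)$. The
coupling is i.i.d.\ over time. Put
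\[
 L=(N_{21}-N_{11})^+,\qquad \Zt=(\Z,\X^L),\qquad \bv T=(\W^{N'},\X^{N_{21}}).
\]

\emph{Fano's inequality.} Up to terms $o(n)$,
\begin{gather*}
 nR_1\le\HH((\Y)^n)-\HH((\X^{N_{21}})^n),\qquad nR_1\le\HH((\W^{N_{11}})^n),\\
 nR_2\le\HH((\Z)^n)-\HH((\W^{N_{12}})^n).
\end{gather*}
We have $\HH((\Y)^n)\le nS_1$ and $\HH((\Z)^n)\le nS_2$. Also
$\HH((\Y)^n)\le n\E N_{11}+\HH((\X^L)^n)$, since $\Y$ consists of $\X^L$ and $N_{11}$ further bits.
Hence, up to $o(n)$,
\begin{subequations}\label{eq:fano}
\begin{align}
 n(R_1-\E N_{11})&\le-\HH((\X^{N_{21}})^n|(\X^L)^n),\\
 n(R_1+R_2-S_1)&\le\HH((\Zt)^n)-\HH((\X^{N_{21}})^n)-\varphi(1/16),\\
 n(R_1+R_2-S_2)&\le\varphi(5/16)-\varphi(1/16).
\end{align}
\end{subequations}
The last line uses that $N(5/16)$ stochastically dominates $N_{11}$. Let
$\lambda=\frac{16}3(1-\gamma)$ and
\[
 \Lambda=\lambda(R_1-\E N_{11})+(R_1+R_2-S_1)+\epsilon(R_1+R_2-S_2).
\]
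By Lemma~\ref{lm:concave},
$\epsilon[\varphi(5/16)-\varphi(1/16)]\le\varphi(1/16)-\varphi(1/16-\epsilon/4)$. Add the lines
of~\eqref{eq:fano} with weights $\lambda$, $1$ and $\epsilon$. Since the two codewords are
independent, the result is
\begin{equation}\label{eq:multi}
 n\Lambda\le\HH((\Zt)^n)-\HH((\bv T)^n)-\lambda\HH((\X^{N_{21}})^n|(\X^L)^n)+o(n).
\end{equation}

\emph{Reduction to one letter.} We use the Marton-style expansion of~\cite{ZhuGuo,Zhu}. Let $V_i$
consist of $(\Zt)^{i-1}$, $(\bv T)_{i+1}^n$ and all levels at times other than $i$. Telescoping
gives
\[
 \HH((\Zt)^n)-\HH((\bv T)^n)=\sum_{i=1}^n\big[\HH((\Zt)_i|V_i)-\HH((\bv T)_i|V_i)\big].
\]
The variable $V_i$ determines $(\X^{N_{21}})_{i+1}^n$, as well as $\X^L$ at all times other than
$i$. So the chain rule, taken backward in time, gives
\[
 \HH((\X^{N_{21}})^n|(\X^L)^n)\ge\sum_{i=1}^n\HH((\X^{N_{21}})_i|(\X^L)_i,V_i).
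\]
The levels at time $i$ are independent of $((\W)_i,(\X)_i,V_i)$. Moreover, at most one component of
$\bv T$ is nonempty. Thus $\HH(\bv T)=\HH(\W^{N'})+\HH(\X^{N_{21}})$ even for dependent inputs.
Conditioning on the value of $V_i$ in~\eqref{eq:multi}, we obtain $\Lambda\le\max_PF(P)$, where
\[
 F(P)=\HH(\Zt)-\HH(\W^{N'})-\HH(\X^{N_{21}})-\lambda\HH(\X^{N_{21}}|\X^L).
\]
For a linear code, each conditional law of $((\W)_i,(\X)_i)$ is uniform on an affine subspace, and
so has integer $z$.

\emph{Evaluation.} Put $e'=ku-\HH(\X^{d_2-u}|\X^{d_1})\ge0$, $z'=\HH(\X^{d_2}|\X^{d_2-u})$ and
$\bar N=\max(N_{21},N_{22})$. The definitions of $N'$ and of the coupling give
\begin{align}
 \HH(\W^{N_{12}})-\HH(\W^{N'})&=\tfrac\epsilon4(w+u-1),\label{eq:a}\\
 \HH(\X^{\bar N})-\HH(\X^{N_{21}})&=\tfrac14(u-r-1+z-e)+\tfrac18(ku-e'+z').
\end{align}
Keeping only the states with $N_{11}=t_m$ and $N_{21}\in\{d_1,q\}$, we get
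\begin{equation}
 \lambda\HH(\X^{N_{21}}|\X^L)\ge\tfrac{1-\gamma}4(z+z_0+z').
\end{equation}
In every state, $\Zt$ is a function of $\W^{N_{12}}$ and $\X^{\bar N}$. So the difference
$\HH(\W^{N_{12}})+\HH(\X^{\bar N})-\HH(\Zt)$ is nonnegative state by state. In the state
$(N_{12},N_{21},N_{22})=(t_j,0,u)$, which has probability at least $\kappa/4$, it equals $\Delta_j$.
In the state $(t_m,d_1,d_2)$, which has probability $1/128$, $\Zt$ is determined by $\W^{t_0}$,
$\X^{d_1}$ and the last $mu$ bits of $\Z$. There the difference is at least
\[
 \HH(\W^{t_m}|\W^{t_0})+\HH(\X^{d_2}|\X^{d_1})-mu\ge w-1-e'.
\]
Therefore
\begin{equation}\label{eq:d}
 \HH(\Zt)\le\HH(\W^{N_{12}})+\HH(\X^{\bar N})-\frac\kappa4\sum_{j=1}^m\Delta_j
 -\frac1{128}(w-1-e')^+.
\end{equation}
Combine~\eqref{eq:a}--\eqref{eq:d}. In the resulting bound on $4F$, the coefficient of $z'$ is
$\gamma-1/2\le0$. Also $\frac12e'+\frac1{32}(w-1-e')^+\ge\kappa(w-1)^+$. Hence
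\[
 4F(P)\le\Psi(P)+K,\qquad K=\epsilon(u-1)+u-r-1+ku/2-(1-\gamma)z_0.
\]
By~\eqref{eq:xy}, $4\Lambda=(1+\epsilon)y-(1-\gamma)x+K$. This proves~\eqref{eq:single}.
\end{IEEEproof}

We now bound the maximum. Let $G(\gamma)=\log\frac{3+2^\gamma}4$ in Case~I and
$G(\gamma)=\gamma\log\rho$ in Case~II.

\begin{proposition}\label{pro:max}
There is a constant $c>0$ such that, for all sufficiently small $\gamma>0$ and
$\epsilon=\gamma-G(\gamma)$,
\[
 \max_P\Psi(P)\le\gamma+2^{-c/\gamma}.
\]
\end{proposition}

\begin{IEEEproof}
Jensen's inequality and~\eqref{eq:rho} give $0\le G(\gamma)\le\gamma\log\rho\le\gamma(1-1/k)$. Hence
\begin{equation}\label{eq:eps}
 \gamma/k\le\epsilon\le\gamma.
\end{equation}
Below, $C$ denotes constants that depend only on $r$ and $s$. Let $\psi(\eta)=\eta\log(2+1/\eta)$,
with $\psi(0)=0$. This function is increasing, $\psi(\eta)\ge\eta$, and $\psi(C\eta)\le C\psi(\eta)$
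for $C\ge1$. The binary entropy of $\eta$ is at most $3\psi(\eta)$.

Apply Lemma~\ref{lm:stable} with $V=\W^{t_{j-1}}$, with block $j$ as $\bv A$, and with
$\bv B=\X^u$. Let $\mu_j$ and $\nu$ be the two probabilities in the lemma, and let
$\mu=\max_j\mu_j$. The left side of the lemma is $\Delta_j$. Conditioning on whether block $j$ takes
one of its $k$ most likely values also gives $\HH(\W^{t_j}|\W^{t_{j-1}})\le r+(u+3)\psi(\mu_j)$.
Thus
\begin{equation}\label{eq:munu}
 \mu\nu\le C\delta,\qquad w\le C\psi(\mu).
\end{equation}
Fix $\nu_0\in(0,2^{-u}]$ with $(s+3)\psi(\nu_0)\le1/(2k)$. We claim that, for small $\gamma$, every
$P$ with $\Psi(P)>\gamma$ satisfies
\begin{equation}\label{eq:claim}
 \Psi(P)\le\gamma+C\gamma\psi(\delta)-\kappa\delta.
\end{equation}

\emph{Suppose first that $\nu\ge\nu_0$.} Then~\eqref{eq:munu} gives $w\le C\psi(\delta)$.
By~\eqref{eq:w}, $z\le1+e+(\delta-w)/m$, so
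\[
 \Psi\le\gamma+(\epsilon-\gamma/m)w+\gamma\delta/m-\kappa\delta.
\]
Since $0\le\epsilon-\gamma/m\le\gamma$, this gives~\eqref{eq:claim}.

\emph{Suppose next that $\nu<\nu_0$.} Let $\cB$ be the set of the $B_{\max}$ most likely values of
$\X^u$. For $\bv p\in\F^{u-s}$, let $\beta(\bv p)$ count the elements of $\cB$ with prefix $\bv p$.
The mean of $\beta$ over uniform $\bv p$ is $\rho2^{z_0}$.

Since $\Psi>0$, we have $e\le\epsilon w+\gamma z\le C\gamma$. The quantity $e$ is the divergence of
the law of $\X^{u-s}$ from the uniform law. By Pinsker's inequality, every prefix has probability
at least $2^{-u}>\nu$ once $\gamma$ is small. Hence $\beta\ge1$ everywhere. Conditioning on whether
$\X^u\in\cB$ gives
\[
 z+z_0\le\E\log\beta(\X^{u-s})+(s+3)\psi(\nu).
\]
By the Gibbs variational inequality,
\[
 \gamma\,\E\log\beta(\X^{u-s})-e\le\log\Big(2^{s-u}\sum_{\bv p}\beta(\bv p)^\gamma\Big)
 \le G(\gamma)+\gamma z_0.
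\]
In Case~II, the last step is Jensen's inequality. In Case~I, it holds because $z_0=0$, the mean of
$\beta$ is $5/4$, and $\beta^\gamma\le1+(2^\gamma-1)(\beta-1)$ for every integer $\beta\ge1$.
Together these give
\begin{equation}\label{eq:second}
 \Psi\le\gamma+\epsilon(w-1)+(s+3)\gamma\psi(\nu)-\kappa\delta.
\end{equation}
If $w\le1/2$, then~\eqref{eq:eps} and the choice of $\nu_0$ give $\Psi\le\gamma$, contrary to
assumption. So $w>1/2$. By~\eqref{eq:munu}, $\mu$ is then bounded below by a positive constant, and
hence $\nu\le C\delta$. Substituting this and $w-1\le\delta$ in~\eqref{eq:second}
gives~\eqref{eq:claim}.

Finally, if $\Psi>\gamma$, then~\eqref{eq:claim} forces $\delta>0$ and
$\log(2+1/\delta)>\kappa/(C\gamma)$. For small $\gamma$, this means $\delta\le2^{-c'/\gamma}$ for a
constant $c'>0$. Then $\Psi-\gamma\le C\gamma\psi(\delta)\le2^{-c/\gamma}$ with $c=c'/2$.
\end{IEEEproof}

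\subsection{Proof of the Theorems}

Proposition~\ref{pro:single} with $\epsilon=\gamma=0$ gives $y\le x$ on $\cC$. When $e_1=0$,
Proposition~\ref{pro:ach} with $1/(2-z_1)\le\tau\le1$ achieves the segment
\begin{equation}\label{eq:segment}
 y=x,\qquad z_1\le x\le\frac1{2-z_1}.
\end{equation}
For small $\gamma>0$ and $\epsilon=\gamma-G(\gamma)$, Propositions~\ref{pro:single}
and~\ref{pro:max} show that every point of $\cC$ satisfies
\begin{equation}\label{eq:final}
 (1+\epsilon)y-(1-\gamma)x\le\gamma+2^{-c/\gamma}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:curve}]
The first statement follows from~\eqref{eq:segment} with $\theta=1/4$. For $\theta$ near $1/4$,
Proposition~\ref{pro:ach} with $\tau=y_\theta$ achieves $(x_\theta,y_\theta)$, with equality in all
three parts of~\eqref{eq:ach}. For the upper bound, take $\gamma=\log\frac{3\theta}{1-\theta}$.
Then $G(\gamma)=\gamma\theta-D(\theta)$, so $\epsilon=\gamma(1-\theta)+D(\theta)$ and
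\[
 (1+\epsilon)y_\theta-(1-\gamma)x_\theta=\gamma\,y_\theta\big(2-\theta+D(\theta)\big)=\gamma.
\]
Subtracting this from~\eqref{eq:final} at $x=x_\theta$ gives
$y^*(x_\theta)-y_\theta\le2^{-c/\gamma}$. Since $\gamma=O(\theta-1/4)$, this proves~\eqref{eq:flat}
with a smaller constant.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:code}]
The segment~\eqref{eq:segment} with $z_1=\log\rho<1$ has positive length and ends at the
value~\eqref{eq:end}. On the line $y=x$, inequality~\eqref{eq:final} reads
$\gamma(2-\log\rho)x\le\gamma+2^{-c/\gamma}$. Divide by $\gamma$ and let $\gamma\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:linear}]
Take $\epsilon=\gamma=\kappa$ in Proposition~\ref{pro:single}, and let $z$ be an integer. If
$z\le0$, the second inequality in~\eqref{eq:w} gives $w+z\le1+\delta$. If $z\ge1$, the first gives
$w+z\le1+me+\delta$. Since $\kappa m\le1$, we have $\Psi\le\kappa$ in both cases. Thus
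$(1+\kappa)y-(1-\kappa)x\le\kappa$, which is~\eqref{eq:linear}.
\end{IEEEproof}

\section{Concluding Remarks}\label{sec:end}

Moderate interference is not the only obstacle to a capacity theorem for layered erasure
interference channels. Weak and strong layers together already give a capacity region that is not
semialgebraic and that requires nonlinear codes. They also give regions that depend on unknown
sizes of optimal codes. We have determined only part of the boundary of these regions. We do not
know whether the error term in~\eqref{eq:flat} can be removed, or how few layers suffice for a
region that is not a polygon.

\appendices

\section{Admissible Values of $t$}\label{app:t}

Since $u\le t_0<t_m\le d_1<d_2<q$, Table~\ref{tab:laws} gives
\[
 S_1=\E N_{21}+\tfrac34\E N_{11},\qquad
 S_2=\tfrac1{64}q+\tfrac34\E N_{12}+\tfrac18u+\tfrac{15}{64}d_2+\tfrac{15}{16}(q-d_2)\sigma.
\]
Fix $r$ and $s$, and let $t\to\infty$. Then $t_j$, $d_1$ and $d_2$ are $t+O(1)$, and $q=2t+O(1)$. Up
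to $O(1)$,
\[
 \E N_{11}=\tfrac12t,\qquad \E N_{12}=\tfrac9{16}t,\qquad \E N_{21}=\tfrac38t,\qquad
 S_1=S_2=\tfrac34t,
\]
where the value of $S_2$ comes from~\eqref{eq:tune}. Solving for $\sigma$ gives
$\sigma=1/15+O(1/t)$, and so $\E N_{22}=\frac{19}{60}t+O(1)$. Uniformly on $(x,y)\in[0,1]^2$, we
have $R_1=t/2+O(1)$ and $R_2=t/4+O(1)$. After division by $t$, the two sides of the four
inequalities in~\eqref{eq:slack} tend to
\[
 \tfrac14<\tfrac{19}{60},\qquad \tfrac34<\tfrac{15}{16},\qquad \tfrac54<\tfrac{21}{16},\qquad
 1<\tfrac98.
\]
Hence all large $t$ are admissible.

In Case~I with $t=2000$, we have $(u,t_m,d_1,d_2,q)=(28,2252,2276,2528,4752)$ and
\begin{gather*}
 \E N_{11}=1110.25,\qquad \E N_{12}=1203.5,\qquad \E N_{21}=878.5,\\
 S_1=1711.1875,\qquad S_2=1572.875+2085\,\sigma=1738.4375.
\end{gather*}
So $\sigma=883/11120<1/8$ and $\E N_{22}=815.6$. On $[0,1]^2$ we have $1110<R_1<1111$ and
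$634<R_2<636$, and~\eqref{eq:slack} holds.

\section{Coordinates for the 20-Word Code}\label{app:code}

The following code is classical; see~\cite{SW}. Let $\mathcal K\subset\F^8$ consist of $00000000$,
$11111111$ and all cyclic shifts of $11010000$, $11100100$ and $10101010$. It has 20 words. Two
distinct words of weight 3 share at most one 1. Any other two distinct words of weight 3 or 4 share
at most two. So the minimum distance is 3.

For $i\in\mathbb Z_8$, let $\bv v_i$ be $11010000$ shifted right by $i$ places. These vectors form a
basis, because $1+\xi+\xi^3$ is coprime to $\xi^8+1=(\xi+1)^8$ over $\F$. The shifts of $11100100$
are the sums $\bv v_i\oplus\bv v_{i+2}$. The two alternating words are
$\bv v_0\oplus\bv v_2\oplus\bv v_4\oplus\bv v_6$ and
$\bv v_1\oplus\bv v_3\oplus\bv v_5\oplus\bv v_7$, and their sum is $11111111$. Define a linear map
$\pi:\F^8\to\F^4$ by its values on the basis:
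\[
\begin{array}{c|cccccccc}
 i&0&1&2&3&4&5&6&7\\ \hline
 \pi(\bv v_i)&1000&1011&0100&0111&0010&1101&0001&1110\\
 \pi(\bv v_i\oplus\bv v_{i+2})&1100&1100&0110&1010&0011&0011&1001&0101
\end{array}
\]
Both alternating words map to $1111$, and both constant words map to $0000$. So $0000$, $0011$,
$1100$ and $1111$ each have two preimages in $\mathcal K$, and the other twelve vectors have one.
Extend $\pi$ to an invertible linear map of $\F^8$ whose first four coordinates are $\pi$. Applied
to the last eight coordinates of $\F^u$, this is the change of coordinates used in
Proposition~\ref{pro:ach}.

\end{document}
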